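# Which Scaling-down Factor Does a Clause Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-size Aware Markov Logic Networks divide the weight of a formula by its largest number of connections, so that marginals keep depending on the weight as the domain size $n$ grows. We study how far this rule, or any replacement for it, can go for networks with one formula, a nonnegative weight, one domain and no evidence. For clauses with no repeated predicate the rule cannot be improved: it works, on an interval of weights, for every query for which any factor works. With repeated predicates, we give an explicit clause and query for which only factors of order $n^8\log^2 n$ work. Our main result shows that this is a general phenomenon. For every polynomially bounded ratio $s(n)\ge1$ of first-order model counts, there are an integer $c$, a single clause without equality or constants, and a query for which a factor of order $n^c s(n)$ works and no other order does. Conversely, a polynomially bounded factor $S\ge 1$ that is unique in this sense has the order of such a ratio. Consequently, one fixed clause and query admit a working factor, but none that is computable in time polynomial in $\log n$, nor in time polynomial in $n$ unless $\mathrm E=\mathrm{NE}$.

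## 1 Introduction

Relational models are often trained on a small population and applied to a large one. In a Markov Logic Network (MLN) [10] this transfer can erase what was learned. Under the clause $sick(x)\Rightarrow epidemic$, every positive weight makes an epidemic certain in the limit.

Mittal et al. [8] repair this example by using the weight $w/n$ on a population of size $n$. Their Domain-size Aware MLNs (DA-MLNs) count, for each literal, the groundings in which one of its ground atoms takes part. The largest count is the *scaling-down factor* by which the weight is divided. They prove that the limit depends on $w$ for several short clauses, and leave more complex formulas and other choices of factor open.

Later work found DA-MLNs whose limits ignore the weight [12, 13], and Koponen [6] observes that no rescaling seems to be known that always works. This leaves room for a natural hope: a better rule might find a suitable factor whenever one exists. We show that no efficient rule does so, even for one clause. Throughout, there is one formula with a nonnegative weight, one domain and no evidence.

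Our first contribution locates a boundary for the existing rule. If no predicate is repeated in the clause, then the DA-MLN factor works whenever any factor does (Proposition 1). If predicates may repeat, there is a clause with 20 literals that needs the factor $n^8\log^2 n$ (Proposition 2).

Our second and main contribution characterizes the factors that can be needed. Among polynomially bounded functions that are at least 1, and up to constants and an integer power of $n$, they are exactly the ratios of two first-order model counts (Theorems 1 and 2). All of them are attained by single clauses in the syntax of [8]. Thus some clauses need $n^{c+\pi}$, some need $n^c\log\log n$, and some need a factor that encodes an NE-complete problem.

After related work and background, we treat the DA-MLN factor. We then give the main construction, followed by its converse and consequences.

## 2 Related Work

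Poole et al. [9] showed that MLN marginals can degenerate on large domains. Jain et al. [5] let weights be combinations of fixed basis functions of the domain size, and Mittal et al. [8] introduced the factor studied here. None of the clauses in the propositions of [8] repeats a predicate, although clauses in all three of their benchmarks do.

Weitkämper [13] proved that the DA-MLN $P\Rightarrow R(x)$ gives $R(1)$ the limit $1/2$ for every positive weight, and argued that recalibrating the factor is unlikely to help. Proposition 1(b) confirms this for all factors and a whole class of clauses. Tousinejad and Koponen [12] analyze two-variable MLNs with one unary and one binary predicate. They show that scaling by $1/n$ gives a 0-1 law that is independent of the weights. They also find unscaled networks in which a unary predicate has logarithmic size, an effect that reappears in Proposition 2. These papers analyze given scalings and do not determine which scalings may be necessary.

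Undecidability of asymptotic problems is a classical subject [2], and Jaeger [4] derives lower bounds for inference from $\mathrm E\ne\mathrm{NE}$. Beame et al. [1] show that weighted model counting is hard for a single clause, using negative multiplicative weights and several oracle calls. Li and Liu [7] obtain undecidability results in Turán theory with a single forbidden hypergraph. We also compress many constraints into one. Our setting, however, requires control of one probability distribution at every weight, including weights at which the constraints are only partly enforced.

## 3 Background

All variables range over $[n]$. Formulas have no function symbols or constants. A *clause* is a disjunction of literals, without equality. Logarithms are natural, $\operatorname{sig}(x)=1/(1+e^{-x})$, and $(n)_a=n(n-1)\cdots(n-a+1)$. We always take $n$ sufficiently large.

Let $V(\omega)$ count the groundings of a formula $F$ that are false in the world $\omega$. With weight $t\ge0$, the MLN gives $\omega$ probability proportional to $e^{-tV(\omega)}$. We write $p_n(t)$ for the marginal of a fixed ground atom $q$, the query. If $F$ has $v$ variables and the fewest variables in a literal is $a$, then the DA-MLN factor is $n^{v-a}$.

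**Definition 1. (Valid and needed factors)** A positive function $S(n)$ is *valid* for $(F,q)$ if, on some compact interval $I\subset(0,\infty)$, the functions $w\mapsto p_n(w/S(n))$ converge uniformly to a non-constant function with values in $(0,1)$. The pair *needs* $S$ if it has a valid factor and every valid factor is $\Theta(S)$.

**Lemma 1.** *Let $f:[0,\infty)\to(0,1)$ be continuous and strictly increasing. If $\sup_{t\ge0}|p_n(t)-f(tS(n))|\to0$, then $(F,q)$ needs $S$.*

**Proof:** Clearly $S$ is valid. If $S'$ is not $\Theta(S)$, then $S/S'$ tends to $0$ or $\infty$ along a subsequence. Along it, $p_n(w/S'(n))$ tends to $f(0)$ for all $w>0$, or to $\sup f$ for all $w>0$. ∎

In this situation, factors of any other order cannot even give a pointwise limit that depends on $w$. All our examples are of this kind.

Besides the inequalities of Hoeffding, McDiarmid and Pinsker, we use two published results.

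**Fact 1 (Dobrushin comparison; [3, Theorem 8.20]).** Let $P,\nu$ be positive distributions on finitely many bits. Let $P_i,\nu_i$ be the conditional probabilities that bit $i$ is 1 given the other bits. Let $C_{ij}$ be the largest change in $P_i$ caused by flipping bit $j$. If $\sum_jC_{ij}\le1/2$ for all $i$, then the one-bit marginals of $P$ and $\nu$ differ by at most $2\max_j\mathbb E_\nu|P_j-\nu_j|$.

Write $\#\alpha(n)$ for the number of models on $[n]$ of a first-order sentence $\alpha$, which may use equality. The class $\#\mathrm P_1$ consists of the functions that count the accepting paths of a nondeterministic polynomial-time machine on input $1^n$.

**Fact 2 ([11]).** For every $A\in\#\mathrm P_1$ there is a sentence $\alpha$ with $\#\alpha(n)=n!\,A(n)$ for all large $n$.

This is the equality $\#\mathrm P=\#\mathrm{FO}$ on ordered structures, with $n!$ counting the orders.

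## 4 The Reach of the DA-MLN Factor

### 4.1 Clauses without Repeated Predicates

**Proposition 1.** *Let $F$ be a clause with $v$ variables and no repeated predicate, and let $a$ be the fewest variables in a literal. Let $q$ be a grounding of the atom of a literal with $b$ variables.*

*(a) If $b=a$, the DA-MLN factor $n^{v-a}$ is valid.*

*(b) If $b>a$, then $|p_n(t)-1/2|\le n^{(a-b)/2}$ for all $t\ge0$, so no factor is valid.*

**Proof:** (a) Let $F$ have $\ell$ literals, and let $t=w/n^{v-a}$ with $0<w\le1/\ell$. Group the literals by their variable set $X$. For each group and each assignment to $X$, introduce a bit that is 1 when all literals of the group are false. Under the uniform distribution these bits are independent, with means $\pi_X=2^{-(\text{size of the group})}$. The count $V$ depends only on these bits.

In the MLN, a bit of group $X$ has conditional mean
$$g_X(h)=\frac{\pi_Xe^{-h}}{1-\pi_X+\pi_Xe^{-h}}.$$
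Here $h$ is $t$ times the number of groundings that contain this bit and have all their other bits equal to 1. The function $g_X$ is $\frac14$-Lipschitz, so the row sums in Fact 1 are at most $w\ell/4$.

Put $y_X=\pi_X$ for $|X|>a$. For $|X|=a$, solve the system $y_X=g_X(w\prod_{Y\ne X}y_Y)$, which is a contraction. Let $\nu$ make the bits independent with means $y_X$.

If $|X|>a$, then $h\le1/n$. If $|X|=a$, every other group has a variable outside $X$. Two groundings through the given bit that differ in all variables outside $X$ therefore share no other bit. So under $\nu$, the variable $h$ has mean $w\prod_{Y\neq X}y_Y$ and variance $O(1/n)$. By Fact 1, each bit has MLN marginal $y_X+O(n^{-1/2})$, uniformly in $w$.

Given the bits, the world is uniform. Hence the probability that the query literal is false converges uniformly to
$$y_X+(1-y_X)\frac{1/2-\pi_X}{1-\pi_X},$$
where $X$ is its group. This lies in $(0,1)$ and increases strictly with $y_X$. It is not constant in $w$, because $y_X<\pi_X$ for $w>0$ and $y_X\to\pi_X$ as $w\to0$.

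(b) Let $P$ be the MLN distribution and $P_0$ the uniform one. Making a smallest literal true everywhere gives $V=0$. Hence
$$\mathrm{KL}(P\|P_0)=-t\,\mathbb E_PV-\log\mathbb E_{P_0}e^{-tV}\le-\log P_0(V=0)\le n^a\log2 .$$
Since no predicate repeats, the values of each variable can be permuted separately. So the $n^b$ groundings of the query's atom have the same marginal. Divergence from a product measure is at least the sum of the marginal divergences. Pinsker's inequality now gives $2n^b(p_n(t)-1/2)^2\le n^a\log2$. ∎

### 4.2 Repeated Predicates Express Disequality

A *pattern* is a conjunction of literals and *disequations* $\bar u\ne\bar v$. A disequation says that two tuples of variables differ in some coordinate. We identify a pattern with the MLN whose formula is its negation, so $V$ counts the assignments that satisfy the pattern. Patterns without disequations are exactly negated clauses.

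**Lemma 2.** *Let $G$ be a pattern with at least one literal, $\kappa$ disequations, and arities at most $b$, where $b\ge1$. Let $\bar z$ consist of $r=3b+1$ new variables. Form $G'$ by replacing the $j$-th disequation $\bar u\ne\bar v$ with $N_j(\bar u,\bar z)\wedge\neg N_j(\bar v,\bar z)$, where $N_j$ is a new predicate. For any query in the vocabulary of $G$, the marginals under $G'$ and $G$ satisfy*
$$\sup_{t\ge0}\,|p'_n(t)-p_n(4^{-\kappa}n^rt)|\to0 .$$

**Proof:** Choose the $N_j$ uniformly at random. If an assignment to the old variables violates a disequation, no $\bar z$ satisfies the new literals. Otherwise the number of such $\bar z$ is $\mathrm{Bin}(n^r,4^{-\kappa})$.

Put $\delta=n^{-b-1/4}$ and $T=4^{-\kappa}n^rt$. By Hoeffding's inequality and a union bound, all these binomials have relative error at most $\delta$, except with probability $\exp(-\Omega(n^{b+1/2}))$. Outside this exceptional event, $|tV'-TV|\le\delta TV$ in every old world.

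Let $B=\Theta(n^b)$ bound the number of old ground atoms. If $TV\le2B$, the exponents $tV'$ and $TV$ differ by $o(1)$. If $TV>2B$, both are at least $B$. Therefore, uniformly in $t$ and in the old world,
$$\mathbb E_N\,e^{-tV'}=(1+o(1))\,e^{-TV}+o(2^{-B}).$$
There are at most $2^B$ old worlds, and one of them has $V=0$. So the two normalized distributions on old worlds are at total variation distance $o(1)$. ∎

### 4.3 A Counterexample

Consider the pattern
$$\bigwedge_{i=1}^4\big(\neg Q(x_i)\wedge Q(y_i)\big)\ \wedge\bigwedge_{1\le i<j\le3}x_i\ne x_j\ \wedge\ \bigwedge_{i=2}^4y_1\ne y_i .$$
To leading order it treats $Q$ and $\neg Q$ alike. The asymmetry matters only when the weight has reduced one of them to about $\log n$ elements.

**Proposition 2.** *For this pattern and the query $Q(1)$, uniformly in $t\ge0$,*
$$p_n(t)=\operatorname{sig}\big((t\,n^4\log^2n/16)^{1/3}\big)+o(1).$$
*Hence the clause obtained from Lemma 2, which has 20 literals and 12 variables, needs $n^8\log^2n$.*

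**Proof:** Put $L=\log n$ and $w=tn^4L^2$. If $Q$ is false on $j$ elements, the count is
$$V(j)=j^2(j-1)(j-2)\,(n-j)(n-j-1)^3 .$$
Using $j(j-2)=(j-1)^2-1$, we get
$$D(j):=V(n-j)-V(j)=j(j-1)(n-j)(n-j-1)(n-2j)(n-2).$$
Let $A$ be the smaller of the numbers of true and false $Q$-atoms. Pairing $j$ with $n-j$ gives
$$p_n(t)=\tfrac12+\mathbb E\big[(\tfrac12-\tfrac An)\tanh(tD(A)/2)\big].\tag{1}$$
For $j\le n/2$, the total weight of the event $A=j$ lies between $g(j)=\binom nje^{-tV(j)}$ and $2g(j)$. Also $0\le tD(j)\le wj^2/L^2$, and $tD(j)=(1+o(1))\,wj(j-1)/L^2$ for $j=O(L)$.

For $3\le j\le n/2$ we have $V(j)\ge c_1j^4n^4$ with $c_1>0$ constant. Thus $g(j)\le\exp\big(jL(1-c_1w(j/L)^3)\big)$. Since $g(0)=1$, there is a constant $C$ such that
$$A\le\max(3,\,CLw^{-1/3})\quad\text{with probability }1-o(1).\tag{2}$$
It suffices to treat sequences along which $w$ converges in $[0,\infty]$.

*Case $w\to0$.* By (2), $tD(A)\to0$ in probability.

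*Case $w\to w_0\in(0,\infty)$.* By (2), we may restrict to $A=O(L)$. In this range $\log g(xL)=L^2(x-w_0x^4+o(1))$ uniformly. So $A/L\to(4w_0)^{-1/3}$ and $tD(A)\to(w_0/16)^{1/3}$ in probability.

*Case $w\to\infty$.* By (2), we may restrict to $A\le L$. Fix $M$ and consider the $j$ with $wj(j-1)/L^2\le M$. They satisfy $j=o(L)$ and
$$t\,(V(j+1)-V(j))\le tn^4j(j-1)(4j+1)\le M(4j+1)=o(L).$$
Thus $g(j+1)\ge n^{1-o(1)}g(j)$ for all these $j$, and their total probability is $o(1)$. So $tD(A)\to\infty$ in probability.

In each case (1) gives the stated value. The last assertion follows from Lemma 2, with $\kappa=6$ and $r=4$, and Lemma 1. ∎

This clause shows both failures described in [8]. Without scaling, its marginal tends to 1. With the DA-MLN factor $n^{11}$, it tends to $1/2$ for every positive weight.

## 5 Clauses with a Prescribed Factor

**Definition 2. (Counting ratio)** A function $s$ with $1\le s(n)\le n^{O(1)}$ is a *counting ratio* if there are first-order sentences $\alpha,\beta$ with $s(n)=\#\alpha(n)/\#\beta(n)$ for all large $n$.

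**Theorem 1.** *For every counting ratio $s$ there are a clause, a query atom, an integer $c\ge0$ and constants $\gamma,\lambda>0$ such that*
$$\sup_{t\ge0}\Big|\,p_n(t)-\tfrac12-\gamma\tanh\big(\lambda\,t\,n^cs(n)\big)\Big|\to0 .$$
*In particular, this clause and query need $n^cs(n)$.*

The function $ns(n)$ is again a counting ratio, so we may assume $s(n)\to\infty$.

### 5.1 Intuition

If we could impose many hard constraints, we would make a predicate $K$ have about $s(n)$ true atoms, and charge $|K|$ violations when the query is false. The difficulty is that we can forbid only one pattern. Joining several patterns into one multiplies their counts, so a world escapes by avoiding just one of them.

We therefore divide the world into a constant number of *layers*, and distribute the patterns over the layers in many ways. To avoid all the resulting products, a world must either distort many layers or make one layer obey every hard constraint. The second option costs less entropy. For small weights, at which this argument does not apply, an approximate symmetry keeps the marginal at $1/2$.

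### 5.2 A Universal Sentence

Fix $d$ with $s(n)=o(n^d)$. For a predicate $R$, let $|R|$ count its true atoms with pairwise distinct arguments.

**Lemma 3.** *There is a universal sentence $\psi$ with equality, containing a unary predicate $E$ and a $d$-ary predicate $K$, such that $|E|\le1$ in every model. In a uniformly random model on $[n]$, both $|E|$ and $|K|/s(n)$ tend to 1 in probability.*

**Proof:** Take $\alpha$ and $\beta$ with disjoint vocabularies. Add $d$ singleton predicates to $\beta$, obtaining $\beta'$ with $n^d\#\beta(n)$ models. Give each predicate of $\alpha$ and $\beta'$ an extra tuple $\bar x$ of $d$ arguments. Let $\varphi$ say that $E$ is a singleton and that, for every $\bar x$, one of the following holds:

- $K(\bar x)$ is true, the $\alpha$-predicates at $\bar x$ satisfy $\alpha$, and the $\beta'$-predicates at $\bar x$ are empty.
- $K(\bar x)$ is false, the $\beta'$-predicates at $\bar x$ satisfy $\beta'$, and the $\alpha$-predicates at $\bar x$ are empty.

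In a uniform model of $\varphi$, the count $|K|$ is $\mathrm{Bin}\big((n)_d,\,s/(s+n^d)\big)$. Hence $|K|/s\to1$ in probability.

Name the subformulas of $\varphi$ by new predicates, as in Scott's normal form. This gives a universal sentence together with sentences $\forall\bar x\,\exists y\,\chi_i(\bar x,y)$, where each $\chi_i$ is quantifier-free. Every model of $\varphi$ has exactly one such expansion.

Let $\psi$ consist of the universal part, the condition $|E|\le1$, the axioms of a new linear order, and the universal closures of
$$H_i(\bar x,y)\Rightarrow\chi_i(\bar x,y)\wedge\big(y'<y\Rightarrow\neg\chi_i(\bar x,y')\big),\qquad W_i(\bar x,y,\bar z)\Rightarrow H_i(\bar x,y).$$
Here $H_i$ and $W_i$ are new, and the length $\ell$ of $\bar z$ exceeds the arities of all predicates other than the $W_i$.

Each $H_i$ is a partial function that selects least witnesses. After forgetting the $W_i$, there are at most $2^{O(n^{\ell-1})}$ structures, and each has $2^{n^\ell h}$ expansions, where $h$ is the number of true $H_i$-atoms. Therefore all $H_i$ are total with probability at least $1-2^{O(n^{\ell-1})-n^\ell}$. Given this event, the reduct is a uniform model of $\varphi$. ∎

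### 5.3 Definitions

**Hard patterns.** Add to the vocabulary a proposition $Q$, unconstrained by $\psi$. Split each predicate according to the equalities among its arguments, so that only atoms with distinct arguments are used. Keep the name $K$ for the part of $K$ with $d$ distinct arguments. Now $\psi$ forbids finitely many patterns in which all variables are required to be distinct and no literal repeats a variable.

Choose $a$ larger than every arity. Pad each predicate, including $Q$, to arity $a$, giving every literal its own new variables. For each predicate $R$, also forbid $R(\bar x,\bar y)\wedge\neg R(\bar x,\bar y')$, where $\bar y$ and $\bar y'$ fill the padding positions. In each pattern, require all variables to be distinct. Call the resulting patterns $G_2,\dots,G_J$, and let $v_0$ bound their numbers of variables.

**Definition 3. (Layer)** A *layer* $\omega$ is a truth assignment to the padded atoms with $a$ distinct arguments. For $i\ge2$, let $d_i(\omega)$ be the fraction of injective assignments that satisfy $G_i$. The layer is *legal* if $d_2=\dots=d_J=0$. Let $\rho_Q,\rho_K,\rho_E$ be the fractions of true $Q$-, $K$- and $E$-atoms.

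In a legal layer no predicate depends on its padding, since any two padding tuples are both disjoint from a third. So legal layers correspond bijectively to pairs consisting of a model of $\psi$ and a bit $\rho_Q$. There are $2^{O(n^{a-1})}$ of them. The number of all layers is $2^B$, where $B\le C_0n^a$ for a constant $C_0$.

In a uniformly random layer, $d_i$ has a constant mean $\delta_i>0$, because different literals are mapped to different atoms. Each $\rho$ has mean $1/2$. Call a layer *$\eta$-typical* if $d_2,\dots,d_J,\rho_Q,\rho_K,\rho_E$ are all within $\eta$ of their means. One atom changes each statistic by $O(n^{-a})$. McDiarmid's inequality therefore gives a constant $c_0>0$ with
$$\Pr[\text{a uniform layer is not }\eta\text{-typical}]\le2(J+2)\,e^{-c_0\eta^2n^a}.\tag{3}$$
Now choose, in this order,
$$\eta_0=\min\big(\tfrac14,\ \tfrac12\min_{i\ge2}\delta_i\big),\qquad\text{an integer }\mu>\frac{C_0}{c_0\eta_0^2},\qquad k=\mu v_0+a+3 .$$

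**Soft patterns.** Define
$$G_0=\neg Q(\bar x)\wedge K(\bar y)\wedge\bigwedge_{i=1}^kE(u_i,\bar v_i),$$
$$G_1=Q(\bar x)\wedge K(\bar y)\wedge\bigwedge_{i=1}^kE(u_i,\bar v_i)\ \wedge\ (u_1,\dots,u_k)\ne(u_1,\dots,u_1).$$
In both, also require the $a$ arguments within each literal to be distinct. Let $d_0,d_1$ be their counts divided by $((n)_a)^{k+2}$. Then
$$d_0=(1-\rho_Q)\rho_K\rho_E^k,\qquad d_1=\rho_Q\rho_K\Big(\rho_E^k-\sum_{u\in[n]}\rho_{E,u}^k\Big).\tag{4}$$
Here $\rho_{E,u}\le1/n$ is the contribution to $\rho_E$ of atoms with first argument $u$. The sum in (4) is therefore at most $n^{1-k}$. In a legal layer $|E|\le1$, and so
$$d_1=0,\qquad d_0=(1-\rho_Q)\frac{|K|\,|E|}{(n)_d\,n^k},\tag{5}$$
where $|K|$ and $|E|$ refer to the corresponding model of $\psi$.

### 5.4 Combining the Patterns

Let $\Gamma$ be the symmetric group on $[m]$, and let $h$ be the transposition $(1\,2)$. Let $i\mapsto i^*$ exchange 0 and 1 and fix $2,\dots,J$.

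**Lemma 4.** *For large $m$ there is a colouring $\tau:\Gamma\to\{0,\dots,J\}$ such that:*

*(i) $\tau(h\pi)=\tau(\pi)^*$ for all $\pi$.*

*(ii) For any distinct $\sigma_1,\dots,\sigma_\mu\in\Gamma$ and any colours $i_1,\dots,i_\mu$, some $g\in\Gamma$ has $\tau(g\sigma_j)=i_j$ for all $j$.*

**Proof:** Colour one member of each pair $\{\pi,h\pi\}$ uniformly and independently, and colour the other by (i). Fix the $\sigma_j$ and $i_j$.

Call $g$ good if the $g\sigma_j$ lie in different pairs. If $g$ is not good, then $g^{-1}hg=\sigma_j\sigma_{j'}^{-1}$ for some $j,j'$. This happens for a fraction at most $\mu^2/\binom m2\le1/2$ of all $g$. The pairs used by one $g$ are used by at most $2\mu^2$ elements of $\Gamma$ in total. So at least $m!/(4\mu^2)$ good elements use disjoint sets of pairs.

Each of these succeeds independently with probability $(J+1)^{-\mu}$. Hence (ii) fails with probability at most
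$$\big(m!\,(J+1)\big)^\mu\exp\Big(-\frac{m!}{4\mu^2(J+1)^\mu}\Big),$$
which is less than 1 for large $m$. ∎

Fix such $m$ and $\tau$.

**Definition 4. (Combined pattern)** Take variables $z_1,\dots,z_m$, required to be distinct. For each $\pi\in\Gamma$, take a copy of $G_{\tau(\pi)}$ on fresh variables, and prefix $(z_{\pi(1)},\dots,z_{\pi(m)})$ to the arguments of all its literals. The pattern $G$ is the conjunction of these copies. The query is $Q(1,\dots,m,1,\dots,a)$.

Groundings with different sets $\{z_1,\dots,z_m\}$ share no atom, so only the set $[m]$ affects the query. For $\sigma\in\Gamma$, the relevant atoms with prefix $(\sigma(1),\dots,\sigma(m))$ form a layer $\omega_\sigma$. Under the assignment $z_i=g^{-1}(i)$, the copy indexed by $g\sigma$ reads $\omega_\sigma$. The count of $G$ on this set is therefore $M_nU$, where
$$U=\sum_{g\in\Gamma}\ \prod_{\sigma\in\Gamma}d_{\tau(g\sigma)}(\omega_\sigma).\tag{6}$$
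Here $M_n=(1+o(1))n^v$ is the product of the normalizers of the copies, and $v\ge k+d$ is the number of variables other than the $z_i$.

Put $\theta=tM_n$. The layers have joint distribution proportional to $e^{-\theta U}$. Renaming the elements inside one layer preserves $U$, so
$$p_n(t)=\mathbb E\,\rho_Q(\omega_{\mathrm{id}}).$$
Also, $U$ is invariant under $(\omega_\sigma)_\sigma\mapsto(\omega_{\pi\sigma})_\sigma$ for each $\pi\in\Gamma$. Thus all layers play the same role.

### 5.5 Proof of Theorem 1

Let $x=\theta s(n)/((n)_d\,n^k)$. We show that for a constant $\lambda_0>0$, uniformly in $\theta\ge0$,
$$p_n(t)=\frac12+\frac{\operatorname{sig}(\lambda_0x)-1/2}{m!}+o(1).\tag{7}$$

**Small weights: $\theta\le n^{k-2}$.** Negate all $Q$-atoms in all layers. The only hard pattern containing $Q$ is $Q(\bar y)\wedge\neg Q(\bar y')$, and its count is unchanged. By (4), the values $d_0$ and $d_1$ are exchanged up to an error of $n^{1-k}$. By Lemma 4(i), an exact exchange only replaces $g$ by $hg$ in (6).

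So $\theta U$ changes by $O(1/n)$, while $\rho_Q$ becomes $1-\rho_Q$. Hence $p_n(t)=1/2+O(1/n)$. In this range $x\to0$, which gives (7).

**Large weights: $\theta>n^{k-2}$.** Let $\mathbb E_0$ denote expectation over independent uniform layers. If $\omega_{\mathrm{id}}$ is a fixed legal layer with $\rho_Q=1$, then $U=0$ by (5). Thus $\mathbb E_0e^{-\theta U}\ge2^{-B}$, and every event $\mathcal A$ has MLN probability
$$P(\mathcal A)\le2^B\,\mathbb E_0\big[\mathbf 1_{\mathcal A}\,e^{-\theta U}\big].\tag{8}$$
We use (8) to show that each of three events has probability $o(1)$.

1. *At least $\mu$ layers are not $\eta_0$-typical.* By (3), the bound in (8) is $O(2^Be^{-\mu c_0\eta_0^2n^a})$. This is $o(1)$ by the choice of $\mu$.

2. *Fewer than $\mu$ layers are not $\eta_0$-typical, and no layer is legal.* Each atypical layer $\omega_\sigma$ has some $i_\sigma\ge2$ with $d_{i_\sigma}\ge n^{-v_0}$. Lemma 4(ii) gives a $g$ with $\tau(g\sigma)=i_\sigma$ for all these layers. In a typical layer, all of $d_0,\dots,d_J$ exceed a positive constant, by (4) and the choice of $\eta_0$. The term of $g$ in (6) is therefore $\Omega(n^{-\mu v_0})$. So $\theta U=\Omega(n^{a+1})$, and the bound in (8) is $o(1)$.

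3. *Some layer is legal, and another is not $n^{-1/4}$-typical.* A uniform layer is legal with probability $2^{O(n^{a-1})-B}$. By independence and (3), the bound in (8) is $2^{O(n^{a-1})}e^{-c_0n^{a-1/2}}=o(1)$.

Let $\mathcal E_\sigma$ be the event that $\omega_\sigma$ is legal and all other layers are $n^{-1/4}$-typical. These events are disjoint, since a legal layer is not typical. Outside the three events above, one of them occurs. By symmetry, each has probability $1/m!+o(1)$. On $\mathcal E_\sigma$ with $\sigma\ne\mathrm{id}$, we have $\rho_Q(\omega_{\mathrm{id}})=1/2+o(1)$.

Now condition on $\mathcal E_{\mathrm{id}}$ and on all layers other than $\omega_{\mathrm{id}}$. By (5), only terms with $\tau(g)=0$ survive in (6). Hence
$$U=\Lambda\,d_0(\omega_{\mathrm{id}}),\qquad\Lambda=\sum_{g:\,\tau(g)=0}\ \prod_{\sigma\ne\mathrm{id}}d_{\tau(g\sigma)}(\omega_\sigma).$$
In the other layers $d_i=\delta_i+o(1)$ for all $i$, where $\delta_0=\delta_1=2^{-k-2}$. So $\Lambda=\lambda_0+o(1)$ uniformly in the conditioning. The constant $\lambda_0$ is positive because the colour 0 is used.

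By (5), the conditional probability that $\rho_Q(\omega_{\mathrm{id}})=1$ is
$$\frac1{1+\mathbb E\,e^{-xY}},\qquad Y=\frac{\Lambda\,|K|\,|E|}{s(n)},$$
with the expectation taken over a uniform model of $\psi$. Lemma 3 gives $Y\to\lambda_0$ in probability. Moreover $\sup_{x\ge0}|e^{-xy}-e^{-x\lambda_0}|\to0$ as $y\to\lambda_0$. So this probability is $\operatorname{sig}(\lambda_0x)+o(1)$, uniformly in $x$. This proves (7).

Finally, $x=(1+o(1))\,t\,n^{v-k-d}s(n)$ and $\operatorname{sig}(y)-\frac12=\frac12\tanh(y/2)$. Lemma 2 turns $G$ into a negated clause, and multiplies $t$ by a constant times $n^r$. The theorem follows with $c=v-k-d+r$ and $\gamma=1/(2\,m!)$. Its last assertion follows from Lemma 1. ∎

## 6 Converse and Consequences

### 6.1 No Other Factors Are Needed

**Theorem 2.** *If a first-order formula $F$ and a query $q$ need $S$, where $1\le S(n)\le n^{O(1)}$, then $S=\Theta(s)$ for a counting ratio $s$.*

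**Proof:** Constant multiples of valid factors are valid. So we may assume that $S$ is itself valid, with interval $I$ and limit $f$, and that $1\le S\le n^D$ for an integer $D$. The function $f$ is continuous, and we may shrink $I$ to have rational endpoints. Put
$$\mathrm{err}_n(y)=\sup_{w\in I}|p_n(w/y)-f(w)| .$$
There are constants $\varepsilon>0$ and $C$ such that, for large $n$,
$$\mathrm{err}_n(y)\le\varepsilon\ \Longrightarrow\ S(n)/C\le y\le CS(n).\tag{9}$$
Otherwise there would be $n_1<n_2<\cdots$ and $y_j$ with $\mathrm{err}_{n_j}(y_j)\le1/j$ and $y_j/S(n_j)\notin[1/j,j]$. Replacing each $S(n_j)$ by $y_j$ would give a valid factor that is not $\Theta(S)$.

Let $F$ have $v$ free variables. The derivative of $p_n$ is $-\mathrm{Cov}(q,V)$, so $p_n$ is $n^v$-Lipschitz. Put $N=n^{v+1}$ and $t_j=\log(N/j)$ for $j\in[N]$. Every $t\in[0,\max I]$ is within $O(1/N)$ of some $t_j$. At weight $t_j$, the probabilities of worlds are proportional to the integers $j^{V}N^{n^v-V}$.

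Draw $n$ independent worlds at each $t_j$. Except with probability $e^{-\Omega(n)}$, their frequencies give every $p_n(t_j)$ within $\varepsilon/10$. Fix a rational piecewise linear function within $\varepsilon/10$ of $f$. From such a sample, a deterministic procedure can estimate $\mathrm{err}_n(y)$ within $\varepsilon/3$ for every multiple $y$ of $1/N$ in $[1,n^D]$. It does so in time $n^{O(1)}$, using a grid of mesh $1/N$ for $w$.

Let $\hat y$ minimize the estimate. The multiple of $1/N$ nearest to $S(n)$ has error $o(1)$, so on such a sample $\mathrm{err}_n(\hat y)\le\varepsilon$. On every sample, $\hat y\le n^D$. By (9), $\mathbb E\lceil\hat y\rceil=\Theta(S(n))$.

Give each sample the product of the integer weights of its worlds. Let $B(n)$ be the sum of these weights, and let $A(n)$ be the sum of the weights multiplied by $\lceil\hat y\rceil$. Both are in $\#\mathrm P_1$: guess a sample, compute the summand, and branch into that many accepting paths. By Fact 2, $A/B=\mathbb E\lceil\hat y\rceil$ is a counting ratio. ∎

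If equality and all connectives are allowed, the power $n^c$ in Theorem 1 can be dropped for factors that tend to infinity.

**Proposition 3.** *Every counting ratio $s\to\infty$ is needed by some quantifier-free formula with equality and a propositional query.*

**Proof:** Write the sentence of Lemma 3 as $\forall\bar y\,\chi(\bar y)$, and let $k-2$ exceed all its arities. Take a new proposition $Q$. Let $F$ be false exactly when one of two exclusive conditions holds:

- $\neg Q\wedge K(\bar x)$ holds, the entries of $\bar x$ are distinct, and all of $\bar y,u_1,\dots,u_k$ equal $x_1$.
- $u_1\ne u_2$ and $\neg\chi(\bar y)$ hold.

The first contributes $(1-Q)|K|$ to $V$. The second does not depend on $Q$, vanishes on models of $\psi$, and otherwise contributes at least $n^{d+k-1}$.

If $t\le n^{-d-1}$, then $p_n(t)=1/2+O(1/n)$ and $ts(n)\to0$. For larger $t$, the non-models have total weight $o(1)$, while each model with $Q$ true has weight 1. Then $p_n(t)=1/(1+\mathbb Ee^{-t|K|})+o(1)$, with the expectation over a uniform model. In both ranges $p_n(t)=\operatorname{sig}(ts(n))+o(1)$ uniformly, and Lemma 1 applies. ∎

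### 6.2 Lower Bounds for Scaling Rules

**Corollary 1.** *Let $1\le s(n)\le n^{O(1)}$ be computable within a constant factor in time $n^{O(1)}$. Then some clause and query need $n^cs(n)$ for an integer $c$.*

**Proof:** A positive integer approximation to $s$ is in $\#\mathrm P_1$, as is the constant 1. Apply Fact 2 and Theorem 1. ∎

Examples are $n^\pi$, $e^{\sqrt{\log n}}$ and $\log\log n$.

Recall that $\mathrm E$ and $\mathrm{NE}$ are deterministic and nondeterministic time $2^{O(\text{input length})}$.

**Corollary 2.** *There are a fixed clause and query that have a valid factor, but no valid factor that can be computed within a constant factor in time $(\log n)^{O(1)}$. Unless $\mathrm E=\mathrm{NE}$, the same holds for time $n^{O(1)}$.*

**Proof:** Let $\mathcal L$ be a set of integers, written in binary, that is NE-complete under linear-time reductions. There is $A\in\#\mathrm P_1$ with $A(n)>0$ exactly when $n\in\mathcal L$. The counting ratio $s=(nA+1)/(A+1)$ equals 1 outside $\mathcal L$ and is at least $n/2$ on $\mathcal L$.

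Take the clause of Theorem 1. For large $n$, comparing any constant-factor approximation of a valid factor with $n^{c+1/2}$ decides $\mathcal L$. Time $n^{O(1)}$ would give $\mathrm E=\mathrm{NE}$. Time $(\log n)^{O(1)}$ would give $\mathrm{NE}\subseteq\mathrm P$, which contradicts the time hierarchy theorem. ∎

Because Theorem 1 is uniform in $t$, these bounds also constrain weight schedules that are not of the form $w/S(n)$. Any nonnegative sequence $t(n)$ that keeps the marginal bounded away from the two values $\frac12$ and $\frac12+\gamma$ must be $\Theta(1/(n^cs(n)))$. This includes nonnegative schedules built from basis functions, as in [5].

## 7 Conclusion and Future Work

For one clause with a nonnegative weight, one domain and no evidence, the factor of Mittal et al. works whenever any factor does, provided that no predicate repeats. Once predicates repeat, every counting ratio is needed by some clause, up to an integer power of $n$. No rule running in time polynomial in $\log n$ can therefore supply a valid factor whenever one exists.

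The clauses of Theorem 1 are very long and have high arity, and their amplitude $\gamma$ is a very small constant. We have not determined the least possible $c$, or which factors occur when the arity or the number of variables is small. It is also open which clauses with repeated predicates retain the guarantee of Proposition 1.
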